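# Spectral embeddings miss triangle-rich networks at almost every rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks are routinely represented by the leading singular vectors of their adjacency matrix, with dot products read as edge probabilities. Seshadhri, Sharma, Stolman and Goel proved that a dot product model needs rank $\Omega(n/\log^2 n)$ to generate many triangles on low degree vertices. We show that for the Singular Value Decomposition (SVD) the obstruction extends to nearly full rank. On random coauthorship networks, rank $(1-\varepsilon)n$ is insufficient for every $\varepsilon>0$, even after an arbitrary bounded linear transformation of the embedding. Some of these networks have exact embeddings of rank $n/5$. Next, every connected bounded degree network can be extended by $O(n/\log n)$ vertices so that the SVD fails at all ranks up to within $\varepsilon n$ of the rank of the adjacency matrix. This number of vertices is optimal. Finally, we give an explicit network on which the SVD needs rank $n-O(1)$. The main tool is an uncertainty principle: on these random networks, a vector that omits a short interval of the bulk spectrum must be spread over polynomially many vertices.

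## 1 Introduction

Real networks are sparse, and their low degree vertices lie in many triangles [WS98]. Seshadhri, Sharma, Stolman and Goel [SSSG20] showed that low-dimensional dot product embeddings cannot reproduce both features. Their principal example was the SVD. The obvious remedy is to keep more singular vectors, and we ask how many are needed.

A bound that uses only the rank cannot settle this, since disjoint $k$-cliques have an exact embedding of rank $n/k$. We find a second obstruction, caused by the removal of part of the spectrum, which persists when almost all dimensions are kept.

Here is the setting. Let $A$ be the adjacency matrix of an $n$-vertex graph. Let $\psi_1,\dots,\psi_n$ be orthonormal eigenvectors, with eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Ties may be broken in any way. Write $\Psi_d=[\psi_1\cdots\psi_d]$. The rank $d$ SVD is
$$A_d=\sum_{i\le d}\lambda_i\psi_i\psi_i^T .$$
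A symmetric matrix $M$ defines a random graph $\mathcal G_M$, in which each pair $i\ne j$ is independently an edge with probability $p_{ij}=\max(0,\min(M_{ij},1))$. This is the truncated dot product model of [SSSG20], whose SVD experiments sample from $\mathcal G_{A_d}$.

**Definition 1.1.** Let $c\ge1$. A vertex of a sample from $\mathcal G_M$ is *light* if its degree, or its expected degree, is at most $c$. A triangle is light if all its vertices are. We write $t_c(M)$ for the expected number of light triangles.

Both notions of degree appear in [SSSG20], and upper bounds on $t_c$ cover both. A triangle-rich network calls for $t_c(M)\ge\Delta n$, with $c$ and $\Delta>0$ constant.

Our first result concerns a basic model of coauthorship. An *$(s,k)$-network* has $n$ vertices and $sn/k$ groups of size $k$. Each vertex is in $s$ groups, two groups share at most one vertex, and vertices are adjacent when they share a group. All degrees equal $s(k-1)$, and there are at least $\frac{sn}{k}\binom k3$ triangles. Giving each vertex the indicator vector of its groups reproduces the network exactly, in rank at most $sn/k$. Put
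$$\beta_\pm=k-2\pm2\sqrt{(s-1)(k-1)} .$$

**Theorem 1.2.** *Fix $s,k\ge3$ with $\beta_-<s$, and fix $\varepsilon>0$. There is $\delta>0$ such that, with probability $1-o(1)$, a uniformly random $(s,k)$-network has the following property. For every $d\le(1-\varepsilon)n$, every symmetric $d\times d$ matrix $W$ of operator norm at most $n^\delta$, and every $c\le n^\delta$,*
$$t_c(\Psi_dW\Psi_d^T)\le n^{1-\delta}.$$
*In particular, $t_c(A_d)\le n^{1-\delta}$.*

*If instead $\beta_->s$, then with probability $1-o(1)$ there are $d\le sn/k$ and $W$ of norm at most $sk$ for which $\Psi_dW\Psi_d^T$ generates the network exactly.*

For example, take $s=3$ and $k=15$. The clustering coefficient exceeds $0.3$, and rank $n/5$ suffices for an exact embedding. Yet the top $99\%$ of the singular vectors, under any bounded linear map, generate a vanishing fraction of the required triangles.

Some networks are represented well by the SVD. The next result shows that this can always be destroyed by a small addition.

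**Theorem 1.3.** *Fix $b\ge2$ and $\varepsilon>0$. There are $C,\delta>0$ such that the following holds for large $n$. Every connected $n$-vertex graph $G$ of maximum degree at most $b$ is an induced subgraph of a graph $G'$, with at most $Cn/\log n$ new vertices and maximum degree at most $(b+2)^2+2$, whose adjacency matrix $A'$ satisfies*
$$t_c(A'_d)\le \frac{Cc^2n}{\log n}\qquad\text{for all } d\le\operatorname{rank}(A')-\varepsilon n\text{ and all }c\le n^\delta .$$

The graph $G'$ keeps every triangle of $G$, and each old degree rises by at most one. The order $n/\log n$ for the number of new vertices is optimal (Claim 4.3).

In the worst case, only a constant number of dimensions can be discarded.

**Theorem 1.4.** *There are $\delta>0$ and explicit connected graphs, with $n\to\infty$ vertices, $n$ triangles and maximum degree $6$, such that for every $c$ and every $d<n$,*
$$t_c(A_d)\le C_c\, n\,(n-d)^{-\delta}.$$
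*Thus $t_c(A_d)\ge\Delta n$ forces $d\ge n-O_{c,\Delta}(1)$.*

This is the strongest rank bound possible for bounded degree graphs (Claim 5.2).

### 1.1 Relation to the empirical findings

On a Facebook network with about $4000$ vertices, [SSSG20] found that rank $2000$ still misses the low degree triangle counts. Their theorem does not reach such ranks. It also concerns positive semidefinite matrices, while $A_d$ is usually indefinite. Our results apply to the matrix used in that experiment, and prove that failure at such ranks occurs in arbitrarily large networks. They are asymptotic, with small exponents, and we make no claim about any particular dataset.

### 1.2 Alternate models

Some bound on the norm of $W$ is necessary in Theorem 1.2. The all-ones vector $\mathbf 1$ is a top singular vector, so without a bound one could use $4A_d-2\cdot\mathbf 1\mathbf 1^T$. Since $\|A-A_d\|_F^2=O(n-d)$, the resulting probabilities agree with $A$ on all but $O(n-d)$ pairs. A large negative offset therefore escapes our lower bounds at high rank, and we claim nothing about decoders that have one, such as fitted logistic functions.

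### 1.3 Broader context

The bound of [SSSG20] is $\Omega(\min(1,\Delta^4/c^9)\,n/\log^2n)$. Chanpuriya, Musco, Sotiropoulos and Tsourakakis [CMST20] showed that it fails without positive semidefiniteness: every graph of maximum degree $b$ has an exact truncated factorization of rank $2b+1$. They also observed experimentally that the SVD does much worse than their factorizations. Sansford, Modell, Whiteley and Rubin-Delanchy [SMWR23] obtained sparse triangle-rich graphs from infinite-dimensional dot products. These works give no lower bound for the SVD near full rank.

The closest technical predecessors are the theorems of Brooks and Lindenstrauss [BL13] and Ganguly and Srivastava [GS18], that a single eigenvector of a high girth regular graph cannot be localized. We borrow their use of polynomial approximation and radial functions on trees. Our Lemma 3.5 applies to every vector in a subspace of dimension $(1-\varepsilon)n$. It is a finite, quantitative form of the classical fact that a summable function on a tree has an analytic spherical transform [FN91]. The general $\ell_1$ uncertainty principle of Tsitsvero, Barbarossa and Di Lorenzo [TBD16] guarantees a ratio $\|f\|_1/\|f\|_\infty$ of at best $n/d$, which is constant in our range. Theorem 1.4 rests on the logarithmic growth of the Lebesgue constants of Fourier series.

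## 2 High-level description of the proof

Suppose a vertex has small expected degree in $\mathcal G_M$. Then the positive entries in its column $f$ of $M$ have a small sum. The norm bound controls most column sums, so $\|f\|_1$ is usually small too. We show that almost every entry of such a column is tiny. Edges between light vertices then have tiny probabilities, and wedges rarely close into triangles.

Around a typical vertex $v$, the network looks like a tree of cliques. For a complex number $z$, let $w(z)$ be the radial solution of $Aw=zw$ around $v$, cut off at a radius $T$ of order $\log n$. Consider the polynomial $F(z)=\langle f,w(z)\rangle$.

Because the tree branches, the entries of $w(z)$ stay bounded for $z$ in a complex neighborhood of its spectrum. So $F$ is bounded there. For $z$ in the discarded part of the spectrum, $F(z)$ is exponentially small in $T$, because $f$ is orthogonal to the discarded eigenvectors. A bounded analytic function that is small on a segment is small throughout the interior of its domain. Finally, $f(v)$ is an average of values of $F$, so it is small as well.

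### 2.1 Dealing with arbitrary networks

An arbitrary network need not contain trees, so we attach high girth graphs at a sparse set of vertices and build $w(z)$ inside them. The retained and discarded parts of a column of $A'$ each omit an interval of the spectrum. If both had small $\ell_1$ norm, the argument above would make a resolvent entry between $v$ and a nearby attachment point very small. That is impossible, since a short path joins them.

## 3 Proof of Theorem 1.2

We write $e_v$ for a standard basis vector, $\langle f,g\rangle=\sum_if(i)g(i)$ without conjugation, and $D_i=\sum_{j\ne i}p_{ij}$ for an expected degree. Constants, denoted $C$ or hidden in $O(\cdot)$, may depend on the fixed parameters.

### 3.1 The basic tools

**Lemma 3.1.** *Let $M$ be symmetric.*

*(a) The expected number of light triangles containing $i$ is at most $c^2$. If $D_i\ge2c$, it is at most $c^2e^{-D_i/8}$.*

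*(b) $t_c(M)\le c\|M\|_F^2$.*

*(c) If $\|M\|\le K$ and $K\ge1$, then $\|Me_i\|_1\le2K(D_i+1)+|(M\mathbf 1)_i|$.*

*Proof.* (a) If $D_i\le c$, the expected number of pairs of edges at $i$ is at most $c^2$. Otherwise $i$ is light only when its degree is at most $c$, and then it lies in at most $c^2$ triangles. For $D_i\ge 2c$, the Chernoff bound gives this event probability at most $e^{-D_i/8}$.

(b) Label each triple $i,j,l$ so that $p_{ij}$ is its largest probability. Adding edges cannot make a vertex light. So the triple forms a light triangle with probability at most $p_{ij}^2\Pr[il\text{ is an edge and }i\text{ is light}]$. The sum of the last factor over $l$ is at most $c$, by the two cases in (a).

(c) The positive part of $M_{ij}$ is at most $Kp_{ij}$ for $j\ne i$, and at most $K$ for $j=i$. Now sum the identity $|x|=2\max(x,0)-x$ over the column. ∎

A vector $f$ *avoids* an interval if it is orthogonal to all eigenvectors with eigenvalue in that interval. Define
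$$R(z)f=\sum_{i:\,\langle f,\psi_i\rangle\ne0}\frac{\langle f,\psi_i\rangle}{z-\lambda_i}\,\psi_i .$$
This is analytic away from the eigenvalues that occur in $f$, and $(z-A)R(z)f=f$.

**Lemma 3.2 (Gap lemma).** *Let the graph have maximum degree at most $\Lambda$, where $\Lambda\ge1$. Let $|a|\le\Lambda$, $0<\eta\le1/4$ and $\kappa=\eta^2/(36\Lambda^2)$. Suppose that $f$ avoids $(a-2\eta,a+2\eta)$, and that $\|r\|_\infty\le2^{-T}$ and $\|r\|_2\le e^{\kappa T}$ for an integer $T\ge1$. Then*
$$|\langle R(x)f,r\rangle|\le(2+1/\eta)\,e^{-\kappa T}\|f\|_1\qquad\text{for all }x\in[a-\eta,a+\eta].$$

*Proof.* Let $Y=I-(x-A)^2/(9\Lambda^2)$ and $m=\lceil T/2\rceil$. Summing a geometric series gives
$$R(x)f=\frac{x-A}{9\Lambda^2}\sum_{j<m}Y^jf+Y^mR(x)f .$$
As operators on $\ell_1$, $x-A$ has norm at most $3\Lambda$ and $Y$ has norm at most $2$. So the first term has $\ell_1$ norm at most $2^m\|f\|_1$. Its pairing with $r$ is at most $2\cdot2^{-T/2}\|f\|_1$.

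Every eigenvalue $\lambda$ occurring in $f$ has $\eta\le|x-\lambda|\le3\Lambda$. So the second term has $\ell_2$ norm at most
$$\eta^{-1}\Big(1-\frac{\eta^2}{9\Lambda^2}\Big)^m\|f\|_2\le\eta^{-1}e^{-2\kappa T}\|f\|_1 .$$
Apply Cauchy–Schwarz to its pairing with $r$. ∎

The next lemma is the two-constants theorem [Ra95, Theorem 4.3.7], applied to the domain $U\setminus I$.

**Lemma 3.3.** *Let $U\subset\mathbb C$ be bounded, open and connected. Let $I\subset U$ be a closed segment of positive length, and let $Z\subset U$ be compact. There is $\theta\in(0,1]$ such that every analytic $F$ with $|F|\le1$ on $U$ satisfies $\max_Z|F|\le(\max_I|F|)^\theta$.*

### 3.2 The main argument

Put $\Lambda=s(k-1)$, $q=(s-1)(k-1)\ge4$ and $T=\lfloor\frac18\log_\Lambda n\rfloor$, and assume $\beta_-<s$. The proof has three parts. We locate a discarded interval, show that vectors avoiding it are spread out, and count triangles.

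**Part 1: Finding a discarded interval**

Let $\mathbb T$ be the infinite tree of $k$-cliques, with $s$ cliques at each vertex. The sphere $S_t$ of radius $t\ge1$ about the root has $\Lambda q^{t-1}$ vertices. Each of them has one neighbor in $S_{t-1}$, $k-2$ in $S_t$, and $q$ in $S_{t+1}$.

Let $\mu$ be the spectral measure of $\mathbb T$ at the root. It consists of a density on $[\beta_-,\beta_+]$ and, when $k>s$, an atom at $-s$ [GM88, FL96]. In particular, it is supported in $Z=[-s,\beta_+]$.

Call a vertex *good* if its ball of radius $T+1$ induces the same rooted graph as in $\mathbb T$.

**Claim 3.4.** *There are constants $a$ and $0<\eta\le1/4$, with $[a-2\eta,a+2\eta]\subset(\beta_-,\beta_+)$, such that the following holds with probability $1-o(1)$. All but $\sqrt n$ vertices are good, and $\psi_i$ avoids $(a-2\eta,a+2\eta)$ for all $i\le(1-\varepsilon)n$.*

*Proof.* Give each vertex $s$ slots and partition the slots uniformly into groups of size $k$. This yields an $(s,k)$-network with probability bounded away from zero, because short cycle counts are asymptotically independent and Poisson [CFMR96]. Conditioned on this event, the network is uniform.

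From a fixed vertex, successively reveal the groups of all vertices within distance $T+1$. This exposes $O(\Lambda^T)$ slots. The vertex is good unless a newly drawn slot belongs to a vertex already seen, which has probability $O(\Lambda^{2T}/n)=O(n^{-3/4})$. Markov's inequality gives the first assertion.

By counting closed walks, the eigenvalue distribution of $A$ then converges weakly to $\mu$. Let $a_0=\max(0,\beta_-)$. Since $a_0<s$, we have $\mu([-a_0,a_0])=0$. Choose $\tau\in(a_0,\beta_+)$ with $\mu([-\tau,\tau])<\varepsilon$. For large $n$, fewer than $\varepsilon n$ eigenvalues lie in $[-\tau,\tau]$. Any short interval $[a-2\eta,a+2\eta]\subset(a_0,\tau)$ now works. ∎

**Part 2: An uncertainty principle**

**Lemma 3.5.** *There is $\alpha\in(0,1/2]$ such that, for large $n$, every $f$ avoiding $(a-2\eta,a+2\eta)$ and every good vertex $v$ satisfy*
$$|f(v)|\le n^{-\alpha}\|f\|_1 .$$

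*Proof.* Define polynomials by $\varphi_0=1$, $\varphi_1=z/\Lambda$ and
$$z\varphi_t=\varphi_{t-1}+(k-2)\varphi_t+q\varphi_{t+1}\qquad(t\ge1).$$
On $\mathbb T$, the vectors $\mathbf 1_{S_t}/|S_t|$ obey the same recurrence, with the adjacency operator in place of $z$. Evaluating at the root gives
$$\int\varphi_0\,d\mu=1,\qquad\int\varphi_t\,d\mu=0\quad(t\ge1).\tag{1}$$

The characteristic equation of the recurrence is $q\xi^2-(z-k+2)\xi+1=0$. For real $z$ with $|z-k+2|<q+1$, both roots have modulus less than $1$. This covers all of $Z$, because $2\sqrt q<q+1$ and
$$q+1-(s+k-2)=(s-2)(k-2)>0 .$$
By continuity, the moduli stay below a constant less than $1$ on a bounded convex open neighborhood $U$ of $Z$. Hence $|\varphi_t(z)|\le C$ for all $t$ and all $z\in U$.

On $I=[a-\eta,a+\eta]$, the two roots are complex conjugates of modulus $q^{-1/2}$, and are uniformly separated. Hence $|\varphi_t(x)|\le Cq^{-t/2}$ for $x\in I$.

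Now take the spheres about $v$ in the finite network, and set $w(z)=\sum_{t\le T}\varphi_t(z)\mathbf 1_{S_t}$. Then
$$r(z):=(z-A)w(z)=q\varphi_{T+1}(z)\mathbf 1_{S_T}-\varphi_T(z)\mathbf 1_{S_{T+1}} .$$
For $x\in I$ we have $\|r(x)\|_\infty\le C2^{-T}$ and $\|r(x)\|_2\le C$.

Let $F(z)=\langle f,w(z)\rangle$. On $U$ we have $|F|\le C\|f\|_1$. On $I$, Lemma 3.2 gives
$$|F(x)|=|\langle R(x)f,r(x)\rangle|\le Ce^{-\kappa T}\|f\|_1 .$$
By Lemma 3.3, $|F|\le Ce^{-\theta\kappa T}\|f\|_1$ on $Z$. By (1), $f(v)=\int F\,d\mu$. Since $T=\Theta(\log n)$, the lemma follows. ∎

**Part 3: Counting the light triangles**

Let $\delta=\alpha/7$, $K=n^\delta$ and $M=\Psi_dW\Psi_d^T$. Then $\|M\|\le K$, $c\le K$, and every column of $M$ avoids the interval of Claim 3.4.

Call $i$ *ordinary* if it is good, $|(M\mathbf 1)_i|\le K^3$, and $D_i\le2K$. Since $\|M\mathbf 1\|_2^2\le K^2n$, at most $nK^{-4}$ vertices violate the second condition. By Lemma 3.1(a), the expected number of light triangles with a vertex that is not ordinary is at most
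$$K^2\big(\sqrt n+nK^{-4}+ne^{-K/4}\big)=O(n^{1-2\delta}).$$

If $i$ is ordinary, Lemma 3.1(c) gives $\|Me_i\|_1\le7K^3$. By Lemma 3.5, $p_{ij}\le7K^3n^{-\alpha}$ whenever $i$ and $j$ are ordinary. So the expected number of triangles on ordinary vertices is at most
$$n\,(2K)^2\cdot7K^3n^{-\alpha}=28\,n^{1-2\delta}.$$
This proves the first statement of Theorem 1.2.

For the second, suppose $\beta_->s$, so that $k>s$. Let $X$ be the vertex–group incidence matrix, so $A=XX^T-sI$. Brito, Dumitriu and Harris proved that, for a uniformly random biregular bipartite graph, all nonzero singular values of $X$ are at least $\sqrt{k-1}-\sqrt{s-1}-o(1)$ with probability $1-o(1)$ [BDH22]; see also [DZ19, Lemma 4.6]. Our model conditions theirs on an event of probability $\Omega(1)$, so the same holds here.

The square of this bound is $\beta_-+s-o(1)>2s$. So the eigenvalues of $A$ on the column space of $X$ exceed $s$, and all others equal $-s$. For $d=\operatorname{rank}X$, the matrices $\Psi_d$ and $X$ therefore have the same column space. The matrix $XX^T$ has the required form, has norm $sk$, and generates the network exactly. ∎

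## 4 Proof of Theorem 1.3

In this section put $q=(b+2)^2\ge16$, $\Lambda=q+2$ and $T=\lfloor\frac18\log_qn\rfloor$. Choose $\eta\le1/4$ so small that
$$\frac{2\log\Lambda}{\log(1/(2\eta))}\le\varepsilon.\tag{2}$$
Let $\kappa$ be as in Lemma 3.2, and choose an integer $\ell\ge2$ with $2^{1/(\ell-1)}\le e^\kappa$. Let $\rho=\lfloor\gamma T\rfloor$, for a small constant $\gamma>0$ fixed in Lemma 4.2.

**Part 1: Attaching the new vertices**

Choose a maximal set of vertices of $G$ at pairwise distance more than $\rho$, and call them *anchors*. Every vertex is within distance $\rho$ of an anchor. The balls of radius $\lfloor\rho/2\rfloor$ about the anchors are disjoint and $G$ is connected, so there are at most $2n/\rho$ anchors.

By the theorem of Erdős and Sachs [ES63], there is a connected $(q+1)$-regular graph $B$ with girth at least $2T+4$ and at most $q^{2T+4}=O(n^{1/4})$ vertices. Greedily choose at least $|B|/(q+1)^{\ell+1}$ of its vertices at pairwise distance more than $\ell$. Take just enough disjoint copies of $B$ to join each anchor, by one edge, to its own chosen vertex. The vertices so joined are called *ports*.

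This defines $G'$. It has maximum degree at most $\Lambda$, and $m=O(n/\log n)$ new vertices.

**Claim 4.1.** *For each anchor $h$ there are vectors $w(z)$ and $r(z)$, polynomial in $z$ and vanishing on $G$, such that*
$$(z-A')w(z)=r(z)-e_h .$$
*For complex $|z|\le\sqrt q$ we have $\|w(z)\|_\infty\le1$ and $\|r(z)\|_\infty\le C2^{-T}$. For real $|z|\le\sqrt q$ we have $\|r(z)\|_2\le Ce^{\kappa T}$.*

*Proof.* In its copy of $B$, the ball of radius $T+1$ about the port of $h$ is a tree. Root it at that port. Write $x^-$ for the parent of $x$, and treat $h$ as the parent of the root. Since $\ell\ge2$, each vertex has at most one child that is a port.

Set $w=1$ at the root, and $w=0$ on $G$. For $x$ of depth less than $T$, give a port child of $x$ the value $0$, and divide
$$\sigma(x)=zw(x)-w(x^-)$$
equally among the other children. Set $w=0$ everywhere else.

All ports other than the root have value $0$, so $(z-A')w=-e_h$ on $G$. On the new vertices, $(z-A')w$ equals $\sigma(x)$ at depth $T$, equals $-w(x^-)$ at depth $T+1$, and vanishes elsewhere. This defines $r$.

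Each $\sigma(x)$ is divided among at least $q-1$ children, and $(\sqrt q+2)/(q-1)\le1/2$. By induction, $|w(x)|\le2^{-t}$ at depth $t$. This gives both $\ell_\infty$ bounds.

For real $|z|\le\sqrt q$, define
$$Q(x)=qw(x)^2-zw(x)w(x^-)+w(x^-)^2 .$$
Then $Q(x)\ge\frac12\big(qw(x)^2+w(x^-)^2\big)$, and hence $\sigma(x)^2\le4Q(x)$. Let $x$ have depth between $1$ and $T-1$. It has $q$ children, of which $q'\in\{q-1,q\}$ are not ports. The sum of $Q$ over all its children is
$$\frac q{q'}\sigma(x)^2-z\sigma(x)w(x)+qw(x)^2=Q(x)+\Big(\frac q{q'}-1\Big)\sigma(x)^2 .$$
This equals $Q(x)$ if $x$ has no port child, and is at most $2Q(x)$ otherwise.

Let $j(x)$ count the proper ancestors of $x$ in the tree that have a port child. We have shown that the sum of $2^{-j(x)}Q(x)$ over depth $t$ is nonincreasing for $1\le t\le T$. It is $O(1)$ at $t=1$. Two such ancestors are at distance at least $\ell-1$, so $j(x)\le1+T/(\ell-1)$. Therefore
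$$\|r\|_2^2=\sum_{\operatorname{depth}(x)=T}\big(\sigma(x)^2+qw(x)^2\big)\le6\sum_{\operatorname{depth}(x)=T}Q(x)\le C2^{T/(\ell-1)}\le Ce^{\kappa T}.\qquad∎$$

**Part 2: Every old vertex has a dense column**

Eigenvalues now refer to $A'$.

**Lemma 4.2.** *If $\gamma$ is small enough, there is $\alpha>0$ such that the following holds for large $n$. Whenever $2\eta\le|\lambda_d|\le b$, every vertex $v$ of $G$ satisfies $\|A'_de_v\|_1\ge n^\alpha$.*

*Proof.* Let $f=A'_de_v$ and $g=A'e_v-f$. Both have $\ell_1$ norm at most $L=\|f\|_1+\Lambda$. Each avoids an interval $(a-2\eta,a+2\eta)$, with $a=0$ for $f$ and $a=b+1$ for $g$.

Take an anchor $h$ within distance $\rho$ of $v$, and the vectors of Claim 4.1. For $u\in\{f,g\}$ define
$$F_u(z)=\langle R(z)u,r(z)\rangle=\langle u,w(z)\rangle+\langle R(z)u,e_h\rangle .$$
With the corresponding $a$, consider the connected open set
$$U_a=\{|z|<b+2,\ \operatorname{Im}z>\eta\}\cup\{|z-a|<3\eta/2\}.$$
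Its points are at distance at least $\eta/2$ from the eigenvalues occurring in $u$. The second expression for $F_u$ gives $|F_u|\le(1+2/\eta)L$ on $U_a$. The first expression and Lemma 3.2 give $|F_u|\le CLe^{-\kappa T}$ on $[a-\eta,a+\eta]$. By Lemma 3.3, both $|F_f|$ and $|F_g|$ are at most $CLe^{-\theta\kappa T}$ on the imaginary segment $[\mathrm i,2\mathrm i]$.

Let $\Gamma(z)$ be the $(v,h)$ entry of $(z-A')^{-1}$. We have $(z-A')^{-1}A'=z(z-A')^{-1}-I$, and both $w$ and $r$ vanish at $v$. So for nonreal $z$,
$$F_f(z)+F_g(z)=z\,\langle(z-A')^{-1}e_v,r(z)\rangle=z\,\Gamma(z).$$
Hence $|\Gamma|\le CLe^{-\theta\kappa T}$ on $[\mathrm i,2\mathrm i]$.

Also $|\Gamma|\le2$ on the connected open set $\{|z|<\Lambda+2,\ \operatorname{dist}(z,[-\Lambda,\Lambda])>1/2\}$. A second use of Lemma 3.3 gives $|\Gamma|\le C(Le^{-\theta\kappa T})^{\theta'}$ on the circle $|z|=\Lambda+1$.

There is a path of some length $j\le\rho$ from $v$ to $h$. Integrating over this circle,
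$$1\le(A'^j)_{vh}=\frac1{2\pi\mathrm i}\oint z^j\Gamma(z)\,dz\le C(\Lambda+1)^\rho\,(Le^{-\theta\kappa T})^{\theta'} .$$
The constants $\kappa,\theta,\theta'$ do not depend on $\gamma$. Choose $\gamma$ so that $\gamma\ln(\Lambda+1)\le\theta\theta'\kappa/2$. Then $L=\Omega(e^{\theta\kappa T/2})$, which proves the lemma. ∎

**Part 3: Covering all ranks**

Let $1\le d\le\operatorname{rank}(A')-\varepsilon n$.

First, $|\lambda_d|\ge2\eta$. We use an argument of Lück [Lü94]. The product of the nonzero eigenvalues is a nonzero integer, and there are at most $2n$ of them, each of modulus at most $\Lambda$. By (2), at most $\varepsilon n$ of them have modulus less than $2\eta$.

Next, suppose $|\lambda_d|>b$. By interlacing with $G$, the matrix $A'$ has at most $m$ eigenvalues above $b$ and at most $m$ below $-b$. So $d\le2m$, and Lemma 3.1(b) gives $t_c(A'_d)\le2c\Lambda^2m$.

Otherwise Lemma 4.2 applies. Since $\|A'_d\mathbf 1\|_2^2=O(n)$, all but $O(n^{1-2\alpha})$ vertices of $G$ have $|(A'_d\mathbf 1)_v|\le n^\alpha/2$. By Lemma 3.1(c), these vertices have expected degree $\Omega(n^\alpha)$. For $c\le n^{\alpha/2}$, Lemma 3.1(a) gives
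$$t_c(A'_d)\le c^2\big(m+O(n^{1-2\alpha})+ne^{-\Omega(n^\alpha)}\big)=O(c^2n/\log n).$$
This proves Theorem 1.3. ∎

### 4.1 Fewer new vertices do not suffice

Let $G$ be the Cartesian product of $K_{10}$ and a cycle, with $n$ vertices. Its eigenvalues have the forms $9+2\cos\omega$ and $-1+2\cos\omega$, and its rank is $n-O(1)$. The next claim uses the familiar principle that a spectral gap forces exponential decay (compare [DMS84]).

**Claim 4.3.** *Let $G'$ have bounded degree and contain this $G$ as an induced subgraph, with $m=o(n/\log n)$ new vertices. Then $t_{11}(A'_d)=\Omega(n)$ for some $d\le n/10+2m$.*

*Proof.* Let $\Pi$ project onto the eigenvectors of $A'$ with $|\lambda|\ge5$, and let $d$ be its rank. Interlacing gives $d\le n/10+2m$.

Put $j=\lceil\log_2n\rceil$. All but $o(n)$ of the $n/10$ cliques are at distance more than $j$ from every vertex with a new neighbor. Let $v$ lie in such a clique, and let $u$ be one tenth of the clique's indicator vector. In $G$, the operator $A-9$ acts as the adjacency operator of the cycle on vectors that are constant on cliques. So does $A+1$ on vectors that sum to zero on each clique. Hence
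$$\|(A'-9)^ju\|_2\le2^j,\qquad\|(A'+1)^j(e_v-u)\|_2\le2^j .$$
Discarded eigenvalues have $|\lambda-9|\ge4$, and retained ones have $|\lambda+1|\ge4$. So
$$\|\Pi e_v-u\|_2\le\|(I-\Pi)u\|_2+\|\Pi(e_v-u)\|_2\le2/n .$$
Thus $A'_de_v$ is within $o(1)$ of $Au$ in $\ell_1$. The vector $Au$ equals $0.9$ on the clique of $v$, $0.1$ on the two adjacent cliques, and $0$ elsewhere. So $D_v=10.1+o(1)$, and each triple in the clique forms a light triangle with probability $0.9^3-o(1)$. ∎

## 5 Proof of Theorem 1.4

Let $N\ge4$ not be divisible by $3$. Arrange $N$ pairs of twin vertices in a ring. Join each vertex to its twin and to both members of each neighboring pair, and let $H$ be the adjacency matrix of this graph. Then attach a pendant vertex to every vertex. The result has $n=4N$ vertices, $n$ triangles and maximum degree $6$, and
$$A=\begin{pmatrix}H&I\\I&0\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}0&I\\I&-H\end{pmatrix}.$$

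Each eigenpair $(\nu,\phi)$ of $H$ gives two eigenvectors $(\lambda\phi,\phi)$ of $A$, where $\lambda-1/\lambda=\nu$. Vectors antisymmetric under exchanging twins have $\nu=-1$, so $|\lambda|=(\sqrt5\pm1)/2$. The symmetric eigenvectors are Fourier modes, with $\nu=1+4\cos\omega$ and $\omega\in\frac{2\pi}N\mathbb Z$. Since $3\nmid N$, the two kinds share no eigenvalue.

The symmetric eigenvalues form two smooth branches $\lambda_+(\omega)>0>\lambda_-(\omega)$, each strictly monotone on $[0,\pi]$. To two decimal places, $\lambda_+$ has range $[0.30,5.19]$ and $|\lambda_-|$ has range $[0.19,3.30]$.

**Lemma 5.1.** *There are absolute constants $\gamma,C>0$ such that, for $0<d<n$, every vertex of $\mathcal G_{A_d}$ has $D_v\ge\gamma\log\min(d,n-d)-C$.*

*Proof.* We first isolate the branches. Let $Y=I-A^2/36$, so $0\preceq Y\preceq(1-6^{-4})I$. The binomial series gives $|A|^{-1}=\frac16\sum_jc_jY^j$ with $0<c_j\le1$. A column of $Y^j$ has $O(j+1)$ nonzero entries, and hence $\ell_1$ norm $O(\sqrt{j+1}\,(1-6^{-4})^j)$. So both operators $\frac12(A^{-1}\pm|A|^{-1})$ are bounded on $\ell_1$, uniformly in $N$.

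Multiply $A_d$ by one of these operators, and then average over the exchange of twins and their pendants. The result is the projection $\Pi_\pm$ onto the retained eigenvectors of the branch $\lambda_\pm$. Thus
$$\|\Pi_\pm e_v\|_1\le C\|A_de_v\|_1 .$$

The frequencies whose eigenspaces are fully retained in a branch form a cyclic interval $J_\pm$, of size $m_\pm$. At most one eigenspace of the branch is partly retained. Its unit vectors have entries $O(N^{-1/2})$, so it contributes $O(1)$ to the $\ell_1$ norm. Apart from this contribution, the entry of $\Pi_\pm e_v$ at the rotation of $v$ by $x$ steps is
$$\frac1N\sum_{\omega\in J_\pm}y(\omega)e^{\mathrm i\omega x}.$$
Here $y=\lambda_\pm^2/(2+2\lambda_\pm^2)$ for a ring vertex and $y=1/(2+2\lambda_\pm^2)$ for a pendant.

The function $1/y$ is smooth and periodic, so its Fourier coefficients are absolutely summable. Convolving with them removes the weight $y$ and multiplies the $\ell_1$ norm by at most a constant. What remains is the Dirichlet kernel on $\mathbb Z_N$, whose $\ell_1$ norm satisfies the standard estimate
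$$\frac{m_\pm}N+\sum_{x=1}^{N-1}\frac{|\sin(\pi m_\pm x/N)|}{N\sin(\pi x/N)}\ \ge\ \gamma'\log\big(1+\min(m_\pm,N-m_\pm)\big)-C$$
for an absolute $\gamma'>0$. We choose the branch according to the cutoff.

- If $|\lambda_d|>4$, then $m_+=d-O(1)$ and $N-m_+=\Omega(N)$.
- If $1\le|\lambda_d|\le4$, then $m_+$ and $N-m_+$ are both $\Omega(N)$.
- If $1/4\le|\lambda_d|<1$, then $m_-$ and $N-m_-$ are both $\Omega(N)$.
- If $|\lambda_d|<1/4$, then $N-m_-=n-d+O(1)$ and $m_-=\Omega(N)$.

In each case, $\|A_de_v\|_1\ge\Omega(\log\min(d,n-d))-O(1)$.

Finally, $\mathbf 1$ lies in the span of the two eigenvectors with $\omega=0$, and their eigenvalues are simple. So $\|A_d\mathbf 1\|_\infty=O(1)$, and Lemma 3.1(c) completes the proof. ∎

If $d\le\sqrt n$, Lemma 3.1(b) gives $t_c(A_d)\le36c\sqrt n$. Otherwise $\min(d,n-d)\ge\sqrt{n-d}$, and Lemmas 5.1 and 3.1(a) give $t_c(A_d)\le C_c\,n(n-d)^{-\gamma/16}$. This proves Theorem 1.4, with $\delta=\min(1/2,\gamma/16)$. ∎

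### 5.1 A constant number of dimensions can always be discarded

**Claim 5.2.** *Fix $b$, $\Delta>0$ and $j$. There is $c$ such that every sufficiently large graph with maximum degree at most $b$ and at least $\Delta n$ triangles has $t_c(A_{n-j})\ge\Delta n/16$.*

*Proof.* We have $\|A-A_{n-j}\|_F\le b\sqrt j$. So only $O(1)$ edges have probability below $1/2$, and the expected degrees sum to at most $nb(1+\sqrt j)$. Each vertex lies in at most $b^2$ triangles of the original graph. By Markov's inequality, for a large constant $c$, at least $\Delta n/2$ of these triangles have all three expected degrees at most $c$ and all three edge probabilities at least $1/2$. Each appears with probability at least $1/8$. ∎
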